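# A saturation theorem for positive semidefinite polynomial estimators of large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapering makes a covariance estimate positive semidefinite by construction. We determine what this costs, for tapering and for every other polynomial formula with the same property. Consider $n$ Gaussian vectors of dimension $n\le p\le e^n$ whose joint covariance is bounded in operator norm, and a bandable covariance matrix with decay exponent $\alpha>2$. The best positive semidefinite estimator of degree $2d$ in the data has operator norm risk of order $e^{-\Theta(d)}n^{-2/5}$ plus the unconstrained minimax rate. When $p$ is polynomial in $n$, degree of order $\log n$ is therefore necessary and sufficient for optimality. For covariance matrices supported on a bounded degree expander with $p\ge n$, no such estimator of bounded degree is uniformly consistent. We also find the exact rate of positive semidefinite tapering for every $\alpha>0$.

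**Key words and phrases.** High-dimensional data, covariance matrices, tapering, positive definiteness, lower bound, percolation, operator norm.

**AMS 2020 Subject Classifications.** Primary 62H12; Secondary 62C20, 41A36, 60K35

## 1 Introduction

Gene expression profiles, brain images and weather fields usually have many more coordinates than observations. Their estimated covariance matrices are inverted, factorized or used for simulation, so the estimates should be positive semidefinite (PSD). Let $X$ be a $p\times n$ data matrix with $\mathcal N(0,\Sigma)$ columns and let $S=n^{-1}XX'$. Suppose that in each row of $\Sigma$ the entries at distance more than $k$ from the diagonal have absolute sum $O(k^{-\alpha})$.

For independent columns, [Bickel and Levina, 2008] obtained the operator norm rate $(n^{-1}\log p)^{\alpha/(2\alpha+2)}$ by banding $S$. For $n\le p\le e^n$, [Cai et al., 2010] showed that the minimax rate is
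$$r_n=n^{-\alpha/(2\alpha+1)}+h,\qquad h=\sqrt{n^{-1}\log p}.$$
Banding attains this rate [Xiao and Bunea, 2014], even with a data-driven bandwidth and short-range dependence [Huang et al., 2026]. These optimal estimators need not be PSD.

A standard remedy is to multiply $S$ entrywise by a PSD matrix ([Gaspari and Cohn, 1999], [Furrer and Bengtsson, 2007]). [Bhattacharjee and Bose, 2014] studied this method for dependent columns. They use a taper $g$ with $1-g(x)=O(x^\gamma)$ and, under a trace condition on the dependence, obtain the rate
$$(n^{-1}\log p)^{\frac{\gamma\alpha}{2(1+\alpha)(1+\gamma)}}.\tag{1.1}$$
Their Remark 3.5 notes that this tends to the banding rate as $\gamma\to\infty$. One may thus hope that a better taper would be as accurate as banding.

We show that no PSD taper has a worst-case rate better than $n^{-2/5}$, however large $\alpha$ is. The same holds for every PSD estimator that is a polynomial of bounded degree in the data. For $\alpha>2$, raising the degree to $2d$ gains a factor exponential in $d$ and no more (see Theorem 3.1). These lower bounds hold for independent columns, so they apply to all three dependence classes of [Bhattacharjee and Bose, 2014]. Our upper bounds assume that the joint covariance of the data is bounded in operator norm, which is stronger than their trace condition.

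The polynomial lower bound comes from an inequality valid for any bounded degree sparsity graph (see Theorem 3.2). The barrier becomes $n^{-2/7}$ on a large three-dimensional grid, and a positive constant on an expander with $p\ge n$. For tapers we obtain the exact rate for all $\alpha$, including a logarithmic loss at $\alpha=2$ (see Theorem 3.3).

The degree restriction is essential. Setting the negative eigenvalues of an estimator to zero at most doubles its error, so positivity alone costs nothing in the rate.

Saturation is classical for positive *linear* operators [Korovkin, 1960], and for nonnegative kernels and lag windows (see [Terrell and Scott, 1980], [Politis, 2011]). We know of no earlier bound of this kind for nonlinear polynomial covariance estimators. Our proof uses the standard second moment calculation for a spiked covariance model (see [Perry et al., 2018]). The new step is to apply it after percolating the sparsity graph and then to extrapolate in the percolation parameter. Low-degree lower bounds for estimation, as in [Schramm and Wein, 2022], are related in spirit, but here the obstruction is positivity.

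## 2 The model, assumptions and examples

The columns of $X$ are jointly Gaussian with mean zero and common covariance $\Sigma=((\sigma_{ij}))$. Let $\Delta$ be the $np\times np$ covariance matrix of $\mathrm{vec}(X)$. We write $*$ for the Schur product, $J$ for the matrix of ones, $\|\cdot\|$ for the operator norm, and $\|A\|_{L^q}=(E\|A\|^q)^{1/q}$.

Fix $\alpha>0$, $0<\epsilon<1$, $C_0>0$ and $M\ge\epsilon^{-1}$. Define
$$\mathcal U=\Big\{\Sigma:\ \epsilon I\preceq\Sigma\preceq\epsilon^{-1}I,\ \ \max_j\sum_{i:|i-j|>k}|\sigma_{ij}|\le C_0k^{-\alpha}\ \text{ for } k=1,2,\dots\Big\}.$$
The risk of an estimator $F$ is
$$\mathcal R(F)=\sup\big\{\|F(X)-\Sigma\|_{L^2}:\ \Sigma\in\mathcal U,\ \|\Delta\|\le M\big\}.$$
[Bhattacharjee and Bose, 2014] also require all $\sigma_{ij}\neq0$. This does not affect our lower bounds. The matrices used there are limits of members of $\mathcal U$ with no zero entry, and the risk is lower semicontinuous in $\Sigma$ by Fatou's lemma.

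**Example 2.1.** Let the covariance between columns $s\ne t$ be $\Lambda_{st}*\Sigma$, where the entries of $\Lambda_{st}$ are at most $x_{|s-t|}$ in absolute value and $\sum_kx_k<\infty$. Members of $\mathcal U$ have bounded absolute row sums, so $\|\Delta\|$ is bounded. This is the summability condition in Remark 3.1 of [Bhattacharjee and Bose, 2014].

For $d\ge1$, let $\mathcal F_d$ be the class of estimators $F$ such that

- every entry of $F(X)$ is a polynomial of degree at most $2d$ in the entries of $X$, and
- $F(X)$ is PSD for every $X$.

The coefficients may depend on $n$, $p$ and all the parameters of the model class.

**Example 2.2.** The class $\mathcal F_1$ contains $R*S$ for every fixed $R\succeq0$, in particular
$$T_k=\big(\big(e^{-(i-j)^2/k^2}\big)\big)*S .$$
It also contains linear shrinkage with fixed weights towards $I$ or $p^{-1}\mathrm{Tr}(S)I$, averages of block diagonal estimators, and versions of these with centred or reweighted columns.

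**Example 2.3.** Let $B_k=((S_{ij}1(|i-j|\le k)))$ be the banded estimator. The classes $\mathcal F_d$ contain $f(B_k)$ for every nonnegative polynomial $f$ of degree at most $d$, and Schur products of $d$ members of $\mathcal F_1$. For $B=B_k$ and $T=T_{k'}$, define
$$F_j=(I+Q_j)\,T\,(I+Q_j)',\qquad Q_j=\frac\epsilon2(B-T)\sum_{l=0}^{j-1}(I-\epsilon T)^l.\tag{2.1}$$
Then $F_0=T$ and $F_j\in\mathcal F_{2j+1}$. This is a matrix analogue of the multiplicative bias correction of [Jones et al., 1995], with $T^{-1}$ replaced by a truncated Neumann series.

**Graph structures.** Variables may be indexed by a grid or a network, as in [Bien, 2019]. Let $G$ be a graph on $\{1,\dots,p\}$ with degrees at most $D$, where $D\ge2$, and let $0<b\le1/(3D)$. Let $\mathcal S(G,b)$ consist of the symmetric $\Sigma$ such that $\Sigma-I$ is supported on the diagonal and the edges of $G$ and has entries at most $b$ in absolute value. These matrices have spectrum in $[1/2,3/2]$. For independent columns, put
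$$\mathcal R_G(F)=\sup_{\Sigma\in\mathcal S(G,b)}\|F(X)-\Sigma\|_{L^2}.$$
For a connected graph $H$, let $\mu(H)$ be the smallest positive eigenvalue of its Laplacian.

The positive constants $c,C$, and the meaning of "large $n$", depend only on the fixed parameters. They never depend on $n$, $p$ or $d$.

## 3 Results

We use the following bound of [Cai et al., 2010]. For large $n$ and $n\le p\le e^n$, every estimator satisfies
$$\mathcal R(F)\ge c\,r_n,\tag{3.1}$$
already over independent columns. Their class has no lower eigenvalue bound, but their least favourable matrices can be taken arbitrarily close to $I$, so the result applies to $\mathcal U$.

**Polynomial estimators.** Our main result gives the trade-off between degree and accuracy, up to the constants in the exponent.

**Theorem 3.1.** *Let $\alpha>2$, let $n$ be large and let $n\le p\le e^n$. Then for every $d\ge1$,*
$$c\big(e^{-Cd}n^{-2/5}+r_n\big)\le\inf_{F\in\mathcal F_d}\mathcal R(F)\le C\big(e^{-cd}n^{-2/5}+r_n\big).$$
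*The lower bound holds over independent columns. The upper bound is attained by an estimator of the form (2.1).*

**Remark 3.1.** Suppose also that $\log p\le n^a$ for some fixed $a<1/5$. Then $r_n\le Cn^{-2/5-c}$. So every fixed degree gives the rate $n^{-2/5}$, and the smallest degree that gives the rate $r_n$ is of order $\log n$.

**Other geometries.** The lower bound is a case of the next inequality, which holds for all $n$ and $p$.

**Theorem 3.2.** *Let $G$, $D$ and $b$ be as in Section 2. Let $H$ be any connected subgraph of $G$ with $k\ge2$ vertices. Then every $F\in\mathcal F_d$ satisfies*
$$\mathcal R_G(F)\ge\frac1{10}\Big(\frac b{16D}\Big)^{2d}\min\Big\{1,\ \mu(H),\ \sqrt{\frac k{dn}}\Big\}.$$

**Corollary 3.1.** *Fix $D$ and $b$, and let $n$ be large and $p\le e^n$. Banding $S$ along $G$ gives $\mathcal R_G\le Ch$ for every $G$. In contrast:*

*(a) If $G$ is a cubic grid of fixed dimension $m$ and side at least $n^{1/(m+4)}$, then*
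$$e^{-Cd}n^{-2/(m+4)}\le\inf_{F\in\mathcal F_d}\mathcal R_G(F)\le C\big(n^{-2/(m+4)}+h\big).$$

*(b) If $G$ is connected, $\mu(G)\ge\mu_0$ for a fixed $\mu_0>0$, and $p\ge n$, then*
$$e^{-Cd}\le\inf_{F\in\mathcal F_d}\mathcal R_G(F)\le C\big(e^{-cd}+h\big).$$

Thus on an expander with $n\le p=e^{o(n)}$, banding is uniformly consistent but no PSD polynomial estimator of bounded degree is.

**Remark 3.2.** Theorem 3.2 also holds when $\Delta=\Gamma\otimes\Sigma$ for any fixed invertible correlation matrix $\Gamma$. Indeed, $X\Gamma^{-1/2}$ has independent columns, and $\mathcal F_d$ is invariant under this change of variables.

**Tapering.** For tapers we can treat every $\alpha$ and allow the taper to depend on the data. Define
$$\rho_n=\begin{cases}n^{-\alpha/(2\alpha+1)},&\alpha<2,\\ n^{-2/5}(\log n)^{1/5},&\alpha=2,\\ n^{-2/5},&\alpha>2.\end{cases}$$

**Theorem 3.3.** *Let $\alpha>0$, let $n$ be large and let $n\le p\le e^n$. The infimum of $\mathcal R(\hat R*S)$ over all data-dependent PSD matrices $\hat R$ is of order $\rho_n+h$, and this order is attained by some $T_k$. Moreover, there is one $\Sigma^\circ\in\mathcal U$ such that, for independent columns,*
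$$P\Big(\inf_{R\succeq0}\|R*S-\Sigma^\circ\|\ge c\rho_n\Big)\ge\frac12.\tag{3.2}$$

**Remark 3.3.** The limit $\gamma\to\infty$ in (1.1) is not available. If $g(0)=1$ and $g$ yields PSD matrices at all scales and sizes, then the triangle inequality for Gram vectors gives $1-g(x)\le j^2(1-g(x/j))$ for all integers $j\ge1$. So $\gamma>2$ forces $g\equiv1$. At $\gamma=2$ the exponent in (1.1) is below $1/3$. For bounded $\|\Delta\|$ and polynomial $p$, Theorem 3.3 improves (1.1) for every $\alpha$, and no PSD taper improves it further.

**Remark 3.4.** We have not determined whether a nonlinear polynomial of bounded degree can remove the logarithm at $\alpha=2$.

## 4 Proofs

We use the following standard facts.

**(F1)** The norm of a symmetric matrix is at most its largest absolute row sum. If $K$ is a correlation matrix, then $\|K*A\|\le\|A\|$ (Schur).

**(F2)** If a polynomial $f$ of degree at most $r$ satisfies $|f|\le1$ on $[0,a]$, then $|f(x)|\le(4\max\{1,x/a\})^r$ for $x\ge0$. This follows from the extremal property of Chebyshev polynomials [Rivlin, 1990].

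**(F3)** The expectation of a convex function of a centred Gaussian vector is monotone in its covariance matrix, by Jensen's inequality.

**(F4)** A $p\times p$ matrix with independent $\mathcal N(0,w_{ij})$ entries, where $w_{ij}\le1$ and all row and column sums of $((w_{ij}))$ are at most $N$, has expected norm at most $C\sqrt{N+\log p}$ [Bandeira and van Handel, 2016].

**(F5)** For a $p\times n$ standard Gaussian matrix $Z$, we have $E\|AZ\|\le\|A\|\sqrt n+\|A\|_F$. The maximum of $p$ nonnegative $1$-Lipschitz functions of a standard Gaussian vector has $L^q$ norm at most their largest mean plus $C\sqrt{\log p+q}$. See [Vershynin, 2018] for the Chevet and concentration inequalities that give these bounds.

For $k$ a power of two, put
$$\beta(k)=k^{-2}\sum_{t\in\{1,2,4,\dots,k\}}t^{2-\alpha}.$$
Then $\beta(k)\ge k^{-\alpha}$ and $\beta(2k)\ge\beta(k)/4$. The order of $\beta(k)$ is $k^{-\alpha}$, $k^{-2}\log(2k)$ or $k^{-2}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Balancing $\beta(k)$ against $\sqrt{k/n}$ gives the order $\rho_n$.

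### 4.1 Lemmas

The first lemma is a variant of the masked covariance bounds of [Levina and Vershynin, 2012] and [Chen et al., 2012].

**Lemma 4.1.** *Let $\|\Delta\|\le M$. Let $W$ be a fixed symmetric matrix with entries in $[0,1]$ and row sums at most $N$. For $q\ge2$ and $u=(N+\log p+q)/n$,*
$$\|W*(S-\Sigma)\|_{L^q}\le CM(\sqrt u+u).$$

*Proof.* Let $\tilde X$ be an independent copy of $X$. The matrices $X_\pm=(X\pm\tilde X)/\sqrt2$ are again independent copies of $X$, and $XX'-\tilde X\tilde X'=X_+X_-'+X_-X_+'$. Jensen's inequality and two uses of (F3) give
$$n\|W*(S-\Sigma)\|_{L^q}\le2\|W*(X_+X_-')\|_{L^q}\le2M\|W*(Z_1Z_2')\|_{L^q},$$
where $Z_1,Z_2$ are independent standard Gaussian matrices.

Let $D_i=\mathrm{Diag}(W_{i1},\dots,W_{ip})$ and $\xi=\max_i\|D_i^{1/2}Z_2\|$. Given $Z_2$, the rows of $W*(Z_1Z_2')$ are independent. Row $i$ has covariance $D_iZ_2Z_2'D_i\preceq\xi^2D_i$. By (F3), (F4) and (F5), the conditional $L^q$ norm is at most $C\xi\sqrt{nu}$. By (F5), $\|\xi\|_{L^q}\le C\sqrt{n+nu}$. Multiplying these bounds proves the lemma. □

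**Lemma 4.2.** *Let $\Sigma\in\mathcal U$, $\|\Delta\|\le M$ and $2\le p\le e^n$. Let $k\le n$ be a power of two, and let $2\le q\le C'\log p$ for a fixed $C'$. Then*
$$\|B_k-\Sigma\|_{L^q}\le C\big(k^{-\alpha}+\sqrt{k/n}+h\big),\qquad\|T_k-\Sigma\|_{L^q}\le C\big(\beta(k)+\sqrt{k/n}+h\big).$$

*Proof.* Both masks have row sums at most $3k$, so Lemma 4.1 bounds the random parts. By (F1), the bias of $B_k$ is at most $C_0k^{-\alpha}$, and the bias of $T_k$ is at most
$$\max_i\sum_j\min\{1,(i-j)^2/k^2\}\,|\sigma_{ij}|.$$
For $t\in\{1,2,4,\dots,k\}$, the range $t/2<|i-j|\le t$ contributes at most $Ck^{-2}t^{2-\alpha}$. The range $|i-j|>k$ contributes at most $C_0k^{-\alpha}$. □

The next lemma says that a small spike with random signs on the blocks of a block diagonal matrix changes the law of the data only slightly.

**Lemma 4.3.** *Let $\Sigma_0\succeq I/2$ be block diagonal with blocks $\mathcal C$, and let $v$ be a unit vector. Obtain $w$ by multiplying each block $v_{\mathcal C}$ by an independent uniform sign. Suppose that $0\le s\le1/4$ and $16ns^2\sum_{\mathcal C}\|v_{\mathcal C}\|^4\le1$. Then, for independent columns and every measurable $f\ge0$,*
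$$E_w\,E_{\Sigma_0+sww'}f(X)\le2\big(E_{\Sigma_0}f(X)^2\big)^{1/2}.$$

*Proof.* Let $\Lambda$ be the likelihood ratio of the mixture with respect to the law under $\Sigma_0$. By the Cauchy–Schwarz inequality it suffices to show $E_{\Sigma_0}\Lambda^2\le4$.

Let $\phi_x$ be the density of $\mathcal N(0,I+xx')$. For $\|x\|,\|y\|<1$, Gaussian integration gives
$$\int\phi_x\phi_y/\phi_0=\det(I-xx'yy')^{-1/2}=\big(1-(x'y)^2\big)^{-1/2}.$$
Apply this with $x=\sqrt s\,\Sigma_0^{-1/2}w$ and an independent copy $y$. Both have squared norm at most $1/2$. Moreover $x'y=s\sum_{\mathcal C}e_{\mathcal C}a_{\mathcal C}$, where the $e_{\mathcal C}$ are independent uniform signs and
$$0\le a_{\mathcal C}=v_{\mathcal C}'\Sigma_0^{-1}v_{\mathcal C}\le2\|v_{\mathcal C}\|^2.$$
Since $(1-z)^{-1/2}\le e^z$ on $[0,1/2]$,
$$E_{\Sigma_0}\Lambda^2\le E\exp\Big(ns^2\Big(\sum_{\mathcal C}e_{\mathcal C}a_{\mathcal C}\Big)^2\Big)\le\Big(1-2ns^2\sum_{\mathcal C}a_{\mathcal C}^2\Big)^{-1/2}\le\sqrt2 .$$
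The middle inequality holds because even moments of a sum with random signs are at most those of the corresponding Gaussian sum. □

The last lemma is needed only for Theorem 3.3.

**Lemma 4.4.** *Let $k$ be a power of two and $K$ a $k\times k$ correlation matrix. Then*
$$\sum_{i\ne j}(1-K_{ij})|i-j|^{-\alpha-1}\ge c\,\beta(k)\,k^{-1}\sum_{i,j}(1-K_{ij}).$$

*Proof.* Write $K_{ij}=u_i'u_j$ with unit vectors $u_i$, and let $\bar u$ be their mean. Put
$$A_s=\sum_{i\le k-s}\|u_{i+s}-u_i\|^2,\qquad V=\sum_i\|u_i-\bar u\|^2=k^{-1}\sum_{i,j}(1-K_{ij}).$$
The left side of the lemma equals $\sum_ss^{-\alpha-1}A_s$.

Let $t\le k$ be a power of two. Split the indices into consecutive intervals $I_a$ of length $t$, with means $m_a$. Then
$$V\le\sum_i\|u_i-m_1\|^2=\sum_a\sum_{i\in I_a}\|u_i-m_a\|^2+t\sum_a\|m_a-m_1\|^2 .$$
The first term is at most $t^{-1}\sum_{s<t}A_s$. By the Cauchy–Schwarz and Jensen inequalities, the second is at most
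$$t(k/t)^2\sum_a\|m_{a+1}-m_a\|^2\le k^2t^{-3}\sum_{s<2t}A_s .$$
Hence $V\le2k^2t^{-3}\sum_{s<2t}A_s$. Multiplying by $k^{-2}t^{2-\alpha}$ and summing over $t$ gives $\beta(k)V\le C\sum_ss^{-\alpha-1}A_s$. □

### 4.2 Proof of Theorem 3.2

Let $\delta=\mathcal R_G(F)$ and $m(\Sigma)=E_\Sigma F(X)$. By the Gaussian moment formula, the entries of $m$ are polynomials of degree at most $d$ in the entries of $\Sigma$. This defines $m$ on all symmetric matrices, and
$$m(\Sigma)\succeq0\quad\text{whenever }\Sigma\succeq0,\tag{4.1}$$
including singular $\Sigma$. These are the only properties of $\mathcal F_d$ that we use.

**Step 1: a polynomial.** Let $V$ be the vertex set of $H$, and put
$$P=\mathrm{Diag}(1_V),\qquad v=k^{-1/2}1_V,\qquad\lambda=\min\big\{1,\mu(H),\sqrt{k/(dn)}\big\}.$$
Let $N_H$ be the diagonal matrix of degrees in $H$. For a set $\omega$ of edges of $H$, let $A_\omega$ be its adjacency matrix. Both are padded with zeros to order $p$. Define
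$$\Sigma(t,\omega)=I+t\big(N_H-(1+\lambda)P-A_\omega\big).$$
Let $U$ be a diagonal matrix of independent uniform signs, and set
$$\psi_\omega(t,s)=E_U\,(Uv)'\Big[m\big(U(\Sigma(t,\omega)+svv')U\big)-U\Sigma(t,\omega)U\Big](Uv).$$
This has degree at most $d$ in $s$.

For $0\le t\le1$, let $\omega$ retain each edge of $H$ independently with probability $t$, and put
$$\Psi(t)=E_\omega\,\psi_\omega(t,\lambda).$$
Each diagonal entry of $\Sigma(t,\omega)$ is affine in $t$. Each off-diagonal entry is zero or $-t\,1(e\in\omega)$. A product of at most $d$ edge indicators has expectation $t^r$ for some $r\le d$. Therefore $\Psi$ is a polynomial of degree at most $2d$.

**Step 2: positivity makes $\Psi(1)$ large.** At $t=1$ all edges are retained, and $\Sigma(1,\omega)=I-P+L-\lambda P$, where $L$ is the Laplacian of $H$. Since $L\succeq\mu(H)(P-vv')$ and $\lambda\le\mu(H)$,
$$\Sigma(1,\omega)+\lambda vv'\succeq0,\qquad v'\Sigma(1,\omega)v=-\lambda .$$
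By (4.1),
$$\Psi(1)\ge\lambda.\tag{4.2}$$

**Step 3: the spike cannot be seen for small $t$.** Let $0\le t\le t_0:=b/D$ and fix $\omega$. The entries of $N_H-(1+\lambda)P-A_\omega$ are at most $D$ in absolute value. So $U\Sigma(t,\omega)U\in\mathcal S(G,b)$ for every $U$.

Let $\mathcal C$ range over the connected components of $(V,\omega)$, and let $\mathcal C(i)$ be the component containing $i$. Put
$$Z=\frac1k\sum_{i\in V}|\mathcal C(i)|=k\sum_{\mathcal C}\|v_{\mathcal C}\|^4,\qquad s_\omega=\frac14\min\Big\{1,\sqrt{\frac k{nZ}}\Big\}.$$

Write $U=U_0U_1$, where $U_0$ is uniform and $U_1$ independently assigns one uniform sign to each component and $+1$ outside $V$. Then $U_1$ commutes with $\Sigma(t,\omega)$. Condition on $U_0$, and put $\Sigma_0=U_0\Sigma(t,\omega)U_0$ and $w=U_1U_0v$. For $s\ge0$, the expression averaged in $\psi_\omega(t,s)$ is
$$E_{\Sigma_0+sww'}\,w'(F(X)-\Sigma_0)w .$$
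Its absolute value is at most $E_{\Sigma_0+sww'}\|F(X)-\Sigma_0\|$. Apply Lemma 4.3 with the unit vector $U_0v$ and $f=\|F-\Sigma_0\|$. This gives $|\psi_\omega(t,s)|\le2\delta$ for $0\le s\le s_\omega$.

Now extrapolate in $s$ by (F2). Since $\lambda\le1$ and $n\lambda^2\le k/d$,
$$|\psi_\omega(t,\lambda)|\le2\delta\,16^d\max\{1,Z/d\}^{d/2}\le2\delta\,16^de^{Z/2}.\tag{4.3}$$

**Step 4: the components are small.** If $|\mathcal C(i)|>r$, then $\omega$ contains a tree with $r$ edges through $i$. Each such tree is traced by a walk of length $2r$ from $i$, so there are at most $D^{2r}$ of them. As $t_0\le1/(3D^2)$,
$$P(|\mathcal C(i)|>r)\le(D^2t)^r\le e^{-r}.$$
By Jensen's inequality,
$$E_\omega e^{Z/2}\le\max_{i\in V}E_\omega e^{|\mathcal C(i)|/2}\le\sum_{r\ge0}e^{(r+1)/2}e^{-r}<5 .$$
With (4.3), this gives $|\Psi(t)|\le10\cdot16^d\delta$ on $[0,t_0]$. Finally, (4.2) and (F2) yield
$$\lambda\le\Psi(1)\le10\cdot16^d(4/t_0)^{2d}\delta=10\,(16D/b)^{2d}\delta .\qquad\square$$

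### 4.3 Proof of Theorem 3.1

**Lower bound.** Let $G$ be the path $1,2,\dots,p$. For a small fixed $b$, we have $\mathcal S(G,b)\subset\mathcal U$. Let $H$ be a subpath with $k=\lceil n^{1/5}\rceil$ vertices. Then
$$\mu(H)=4\sin^2\frac{\pi}{2k}\ge\frac4{k^2}.$$
Theorem 3.2 gives $\mathcal R(F)\ge e^{-Cd}n^{-2/5}$. Combining this with (3.1) proves the lower bound.

**Upper bound.** In (2.1), take $k$ and $k'$ to be powers of two of orders $n^{1/(2\alpha+1)}$ and $n^{1/5}$. Put
$$\eta=n^{-2/5}+h,\qquad\vartheta=1-\epsilon^2/2,\qquad Y=I-\epsilon T,$$
and let
$$j=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\ \Big\lceil\frac{\log n}{\log(1/\vartheta)}\Big\rceil\Big\}.$$
Then $F_j\in\mathcal F_d$. Since $p\ge n$, Lemma 4.2 applies for $2\le q\le8j+8$ and gives
$$\|B-\Sigma\|_{L^q}\le Cr_n,\qquad\|T-\Sigma\|_{L^q}+\|B-T\|_{L^q}\le C\eta,\qquad\|Y\|_{L^q}\le1-\epsilon^2+C\eta .$$
If $C\eta>\epsilon^2/2$, then $h$ is bounded below, and $F_0=T$ already has risk at most $Cr_n$. So assume $\|Y\|_{L^q}\le\vartheta$.

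Summing the geometric series gives $Q_jT=\frac12(B-T)(I-Y^j)$. Hence
$$F_j=B-\tfrac12\big[(B-T)Y^j+Y^j(B-T)\big]+Q_jTQ_j',$$
and therefore
$$\|F_j-B\|\le\|B-T\|\,\|Y\|^j+\tfrac14\|B-T\|^2\sum_{l<2j}\|Y\|^l .$$
For $a\in\{1,2\}$ and $l\le2j$, the Cauchy–Schwarz inequality bounds the $L^2$ norm of $\|B-T\|^a\|Y\|^l$ by $C\eta^a\vartheta^l$. Thus
$$\mathcal R(F_j)\le C\big(r_n+\vartheta^j\eta+\eta^2\big).$$
Since $\eta^2\le Ch$ and $\vartheta^j\le Ce^{-cd}+n^{-1}$, the upper bound follows. □

### 4.4 Proof of Corollary 3.1

Let $A$ be the adjacency matrix of $G$. The banded estimator $B=(I+A)*S$ is unbiased on $\mathcal S(G,b)$. By Lemma 4.1, $\|B-\Sigma\|_{L^q}\le Ch$ for $2\le q\le C'\log p$.

(a) Let $H$ be a subcube of side $\ell=\lceil n^{1/(m+4)}\rceil$. It has $\ell^m$ vertices and the same spectral gap as a path with $\ell$ vertices. Theorem 3.2 gives the lower bound.

For the upper bound, use the PSD taper $\exp(-\|i-j\|^2/\ell^2)$, where $i,j$ are grid points. Its row sums are at most $(3\ell)^m$, and its bias is at most $Db\ell^{-2}$. Now apply Lemma 4.1.

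(b) For the lower bound, take $H=G$ in Theorem 3.2.

For the upper bound we may assume that $h$ is small, since otherwise $F=I$ suffices. Let $j=\min\{\lfloor d/2\rfloor,\lceil4\log n\rceil\}$ and
$$F=\Big(\sum_{l=0}^j\binom{1/2}l(B-I)^l\Big)^2\in\mathcal F_d .$$
If $j=0$, then $F=I$ and the bound is immediate. Otherwise, since $\sum_l\big|\binom{1/2}l\big|=2$,
$$\|F-B\|\le4\sum_{l=j+1}^{2j}\|B-I\|^l .$$
For $2\le q\le4j$, we have $\|B-I\|_{L^q}\le1/2+Ch\le3/4$. So $\mathcal R_G(F)\le C((3/4)^j+h)\le C(e^{-cd}+h)$. □

### 4.5 Proof of Theorem 3.3

The upper bound follows from Lemma 4.2 by balancing $\beta(k)$ against $\sqrt{k/n}$. In view of (3.1), it remains to prove (3.2).

Let $\Sigma^\circ$ have unit diagonal and off-diagonal entries $\sigma_{ij}=c_0|i-j|^{-\alpha-1}$, with $c_0$ so small that $\Sigma^\circ\in\mathcal U$. Let $\kappa>0$ be a constant to be chosen below. Let $k$ be the largest power of two with $z:=\sqrt{k/n}\le\kappa\beta(k)$. By maximality, $z\ge\kappa\beta(k)/6$. Hence $z$ is of order $\rho_n$, $k\to\infty$, and $k\le n$ for large $n$.

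Passing to a principal submatrix preserves positivity and does not increase the norm. We may therefore restrict all matrices to the first $k$ coordinates.

Call an ordered pair $(i,j)$ *far* if $|i-j|\ge k/2$. There are at least $k^2/4$ far pairs. Each of the following events has probability at least $0.9$, with constants independent of $\kappa$:

1. $\|S-\Sigma^\circ\|\le Cz$.
2. $\max_i|S_{ii}-1|\le C\sqrt{n^{-1}\log k}$.
3. At least half of the far pairs satisfy $|S_{ij}|\ge c_1n^{-1/2}$.

The first two follow from Lemma 4.1, with $W=J$ and $W=I$, and Markov's inequality. For the third, condition on row $i$ of $X$. Then $S_{ij}$ is Gaussian with variance at least $\epsilon S_{ii}/n$. Thus
$$P\big(|S_{ij}|<c_1n^{-1/2}\big)\le c_1\epsilon^{-1/2}E S_{ii}^{-1/2}\le1/20$$
for a small $c_1$, and Markov's inequality applies again.

Work on the intersection of these events. Suppose that some $R\succeq0$ satisfies $\|R*S-\Sigma^\circ\|\le\theta z$, where $0<\theta\le1$ is fixed. For large $n$, event 2 gives $\max_i|R_{ii}-1|\le C\theta z$. So the correlation matrix $K$ with entries $R_{ij}/\sqrt{R_{ii}R_{jj}}$ satisfies
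$$\|K*S-\Sigma^\circ\|\le C\theta z.\tag{4.4}$$
By (F1) and event 1, $\|(J-K)*\Sigma^\circ\|\le Cz\le C\kappa\beta(k)$. Evaluate this quadratic form at the constant unit vector and apply Lemma 4.4. We get
$$k^{-2}\sum_{i,j}(1-K_{ij})\le C_1\kappa,$$
where $C_1$ depends on neither $\kappa$ nor $\theta$. Choose $\kappa=1/(32C_1)$. Then at most $k^2/16$ pairs have $K_{ij}<1/2$.

By event 3, at least $k^2/16$ far pairs have both $K_{ij}\ge1/2$ and $|S_{ij}|\ge c_1n^{-1/2}$. On far pairs, $\sigma_{ij}\le Ck^{-\alpha-1}=o(n^{-1/2})$, because $n^{-1/2}=zk^{-1/2}\ge\kappa k^{-\alpha-1/2}/6$. For large $n$, each of these pairs therefore has $|K_{ij}S_{ij}-\sigma_{ij}|\ge c_1n^{-1/2}/4$. Consequently
$$\|K*S-\Sigma^\circ\|\ge k^{-1/2}\|K*S-\Sigma^\circ\|_F\ge c_1z/16 .$$
This contradicts (4.4) when $\theta$ is small enough, and (3.2) follows. □
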